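# Limit laws for the empirical checkerboard estimator: normality, grid resonance and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical checkerboard with resolution $\lfloor n^s\rfloor$, $s<\frac12$, consistently estimates the conditional distributions of every bivariate copula, and hence regression functions and dependence measures such as Trutschnig's $\zeta_1$ and Chatterjee's $\xi$. Finding its limit laws has been an open problem, and the resulting estimators of dependence have been conjectured to be asymptotically normal. We prove normality for smooth copulas and under independence, and we disprove the conjecture in general. For Marshall–Olkin copulas, the estimator of $\xi$ is asymptotically normal if and only if the two parameters differ. For copulas with positive density and Hölder continuous partial derivatives, the critical exponent is exactly $2s/(1+2s)$. We also derive limit laws for mean and quantile regression, and show that almost everywhere consistency for all copulas holds precisely for resolutions $O(\sqrt n)$.

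*Keywords:* copulas, checkerboard estimator, regression, dependence measures, asymptotic normality

*MSC 2020:* 62G20, 62G08, 62H20, 60F05

## 1. Introduction

Mean regression, quantile regression and directed measures of dependence are all functionals of the conditional distributions of a response $Y$ given a covariate $X$. The empirical checkerboard estimates these distributions by counting pairs of ranks in an $N\times N$ grid. For $N=\lfloor n^s\rfloor$ with $s<\frac12$, it is strongly consistent for every copula [1, 11]. Kaiser and Trutschnig [12, Section 5] deduced the consistency of the corresponding regression estimators. They left open the asymptotics of the estimator, both at a fixed point and after aggregation. Ansari, Langthaler, Fuchs and Trutschnig [1, after Theorem 4.2] conjectured that the aggregated estimators of their dependence measures $\Lambda_\varphi$ are asymptotically normal.

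The conjecture is plausible, since Chatterjee's estimator [5] of $\xi$, which is one of these measures, is asymptotically normal without smoothness assumptions [14, 15]. Normal limits are also known for a kernel estimator [8] and a block estimator [17] of $\xi$. For the checkerboard itself, the closest results concern rates [2], uniform consistency [18], the distribution function at resolutions much larger than $\sqrt n$ [6], and rearranged checkerboards under independence [7].

We show that the answer depends on how the copula interacts with the grid, whose lines the ranking displaces by amounts of order $n^{-1/2}$.

- For smooth copulas, normality holds with an explicit variance, even for non-differentiable functionals such as $\zeta_1$ (Theorems 6 and 8).
- The conjecture fails for symmetric Marshall–Olkin copulas and for mixtures of independence and comonotonicity, under every normalization. It holds for asymmetric Marshall–Olkin copulas (Theorem 9).
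- A positive continuous density does not suffice. The exact Hölder threshold is $2s/(1+2s)$ (Theorem 11).

We do not claim a criterion that decides normality for every individual copula.

Section 2 fixes notation. Section 3 establishes normality, and Section 4 determines where it breaks down. Section 5 treats the regression estimators and finds all resolutions for which the consistency theorem of [1, 12] holds. Two auxiliary lemmas are proved in the appendix.

## 2. Notation and Preliminaries

Write $\mathbb I=[0,1]$, $\lambda_d$ for Lebesgue measure ($\lambda=\lambda_1$), $\|\cdot\|$ for the supremum norm and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb I^2)$. The symbol $\lesssim$ hides constants independent of $n$. A bivariate copula $C$ has measure $\mu_C$, Markov kernel $K_C$, regression function $r_C$ and quantile regression functions $Q_C^\tau$. We put $K(x,y):=K_C(x,[0,y])$. For the product copula $\Pi$, this function is $K_\Pi(x,y)=y$.

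Let $(X_k,Y_k)$, $k\ge1$, be independent with distribution function $C$. The joint and marginal empirical distribution functions are $H_n,F_n,G_n$, and
$$\Delta_n:=\max(\|F_n-\mathrm{id}\|,\|G_n-\mathrm{id}\|).$$
A value of rank $l$ has *rank interval* $(\frac{l-1}n,\frac ln)$, all of whose points lie within $\Delta_n$ of that value. The empirical copula $E_n$ spreads mass $\frac1n$ uniformly over the product of the two rank intervals of each observation.

Except in Theorem 13, $N=\lfloor n^s\rfloor$ with fixed $s\in(0,\frac12)$. The checkerboards $C_N:=\mathfrak{Cb}_N(C)$ and $\hat C_n:=\mathfrak{Cb}_N(E_n)$ interpolate $C$ and $E_n$ bilinearly between the points $(\frac iN,\frac jN)$. Their conditional distribution functions $K_N$ and $\hat K_n$ are *grid functions*: they are constant in $x$ on each column $I_i=(\frac{i-1}N,\frac iN]$ and piecewise linear in $y$ with nodes $\frac jN$. We write $f[i,j]$ for the nodal values of a grid function, and $e_j(y):=(1-|Ny-j|)^+$. With $\mathbb C_n:=\sqrt n(E_n-C)$,
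$$(\hat K_n-K_N)[i,j]=\tfrac N{\sqrt n}\Big(\mathbb C_n(\tfrac iN,\tfrac jN)-\mathbb C_n(\tfrac{i-1}N,\tfrac jN)\Big).\tag{1}$$
Recall that $K_N\to K$ in $L^1$ [22].

Let $\varphi:\mathbb R\to\mathbb R$ be convex with right derivative $\varphi'$. Let $L$ be one of the operators sending $f$ to the following functions of $(x,x',y)\in\mathbb I^3$:
$$L_1f=f(x,y),\qquad L_2f=f(x,y)-f(x',y),\qquad L_3f=-\int_0^1f(x,v)\,dv.$$
We study
$$T(f):=\int_{\mathbb I^3}\varphi\big(L(f-K_\Pi)\big)\,d\lambda_3,\qquad T(C):=T(K).$$
With $L_1$, the choices $3|t|$ and $6t^2$ give $\zeta_1$ [22] and $\xi$. With $L_2$, we obtain the measures $\Lambda_\varphi$ of [1] up to a constant factor, and $3t^2$ gives $\xi$ again. With $L_3$ and $|t|^p$, we obtain the deviation $\int|r_C-\frac12|^pd\lambda$ studied in [12]. We call $T(\hat C_n)$ *asymptotically normal* if $(T(\hat C_n)-a_n)/b_n\rightsquigarrow\mathcal N(0,1)$ for some constants $a_n$ and $b_n>0$.

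Let $L^*$ be the adjoint of $L$. The bounded functions
$$g:=L^*\varphi'(L(K-K_\Pi)),\qquad g_N:=L^*\varphi'(L(K_N-K_\Pi))$$
are subgradients of $T$ at $K$ and $K_N$. We have $g_N\to g$ in $L^1$ whenever
$$\varphi\text{ is differentiable at }L(K-K_\Pi)(z)\text{ for }\lambda_3\text{-almost every }z.\tag{2}$$
Let $\gamma_N$ be the signed measure with mass
$$\gamma_{ij}:=\int_0^1\big(g_N(\tfrac iN,y)-g_N(\tfrac{i+1}N,y)\big)e_j(y)\,dy$$
at $(\frac iN,\frac jN)$, for $0<i,j<N$. Summation by parts in (1) gives
$$\sqrt n\,\langle g_N,\hat K_n-K_N\rangle=\int\mathbb C_n\,d\gamma_N.\tag{3}$$

Put $\mathbb H_n:=\sqrt n(H_n-C)$, with margins $\mathbb F_n,\mathbb G_n$, and $\mathbb H_nh:=\int h\,d\mathbb H_n$. Wherever a function $A$ is differentiable, let
$$\mathbb D_n^A(u,v):=\mathbb H_n(u,v)-\partial_1A(u,v)\mathbb F_n(u)-\partial_2A(u,v)\mathbb G_n(v).$$
The next lemma collects classical facts [13, 19, 21]. Here $\varepsilon_n:=n^{-1/4}\log n$, so that $\varepsilon_n=o(N^{-1/2})$.

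**Lemma 1.** *For every copula the following hold.*

1. *The variables $\sqrt n\Delta_n$, $\|\mathbb H_n\|$ and $\|\mathbb C_n\|$ have sub-Gaussian tails, uniformly in $n$.*
2. *Let $\sqrt n\le m\le n$ and $\delta\ge n^{-1/2}\log n$. With probability at least $1-n^{-2}$, all increments of $\mathbb H_m$ over distances at most $\delta$ are $\lesssim\sqrt{\delta\log n}$.*
3. *Uniformly in $u,v$, we have $\sqrt n(F_n^-(u)-u)=-\mathbb F_n(u)+O_P(\varepsilon_n)$, likewise for the quantile function $G_n^-$, and*
$$\mathbb C_n(u,v)=\mathbb H_n(u,v)+\sqrt n\big(C(F_n^-(u),G_n^-(v))-C(u,v)\big)+O_P(\varepsilon_n).\tag{4}$$

**Lemma 2.** *Suppose that $\lambda_2\ll\mu_C$ and $T(C)>T(\Pi)$. Let $h_n(x,y)=J_n(x,y)+a_n(x)+b_n(y)$ be bounded functions, where $J_n$ converges in measure to $J(x,y):=\int_y^1g(x,v)\,dv$. Then $\liminf_n\operatorname{Var}h_n(X,Y)>0$. Moreover, under (2), $\int\mathbb D_n^C\,d\gamma_N=\mathbb H_nh_n$ for functions of this form.*

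## 3. Asymptotic Normality of the Aggregated Estimator

### 3.1. Comparison with a fixed design

The error $\hat K_n-K_N$ is generally much larger than $n^{-1/2}$, so the delta method does not apply. In the spirit of Hájek's treatment of rank statistics [9], we compare $\hat K_n$ with a function of independent variables. Throughout this subsection, we assume that the total variation of $K(\cdot,y)$ is bounded in $y$. Its variation measure is denoted by $V_y$.

The response attached to the order statistic $X_{(l)}$ may be represented as $Y_{[l]}=Q_C^{U_l}(X_{(l)})$, with $U_1,\dots,U_n$ independent, uniform and independent of the covariates. Independently of these, draw each $x_l$ uniformly from $(\frac{l-1}n,\frac ln)$. Put
$$\omega_{il}:=N\lambda\big(I_i\cap(\tfrac{l-1}n,\tfrac ln)\big),\qquad\text{so that}\qquad\sum_l\omega_{il}=1,\quad\sum_i\omega_{il}=\tfrac Nn.$$
Define grid functions by
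$$K_n^\circ[i,j]:=\sum_l\omega_{il}\mathbf 1\{U_l\le K(x_l,\tfrac jN)\},\qquad\rho_n[i,j]:=\sqrt n\,\mathbb E\big|(\hat K_n-K_n^\circ)[i,j]\big|.$$
Then $\sqrt n\,\mathbb E|\hat K_n-K_n^\circ|\le\rho_n$ everywhere, and
$$\|\mathbb EK_n^\circ-K_N\|\le2N/n,\qquad\operatorname{Var}K_n^\circ[i,j]\le N/n.\tag{5}$$

**Lemma 3.** *Uniformly in $i,j$,*
$$\rho_n[i,j]\le N\,(2V_{j/N}+\nu_j)(I_{i-1}\cup I_i\cup I_{i+1})+o(1).$$
*Here $\nu_j$ is a mixture, of total mass at most $1$, of the laws of $X$ given $Y=v$ with $|v-\frac jN|\le\frac1N$. In particular, $\sup_y\int\rho_n(x,y)\,dx\lesssim1$.*

*Proof.* Write $y=j/N$ and let $I^+$ be the union of the three columns. The event $\{\Delta_n>1/N\}$ contributes $o(1)$. Outside it, $\omega_{il}>0$ implies $X_{(l)},x_l\in I^+$. We compare both kernels with $\tilde K:=\sum_l\omega_{il}\mathbf 1\{Y_{[l]}\le y\}$.

Let $p_k$ be the fraction of the rank interval of $Y_k$ lying below $y$, and put $q_k:=|p_k-\mathbf 1\{Y_k\le y\}|$. Then $\sum_kq_k=n|G_n(y)-y|$, and $q_k=0$ unless $|Y_k-y|\le\Delta_n$. Hence
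$$|\hat K_n[i,j]-\tilde K|\le\frac Nn\sum_kq_k\mathbf 1\{|Y_k-y|\le\tfrac1N\}\mathbf 1\{X_k\in I^+\}.$$
The $q_k$ depend only on the responses, and $\mathbb E\sum_kq_k\le\sqrt n$. Conditioning on the responses yields the term involving $\nu_j$.

Given the covariates and the $x_l$, the $l$-th indicators in $\tilde K$ and $K_n^\circ[i,j]$ differ with probability $|K(X_{(l)},y)-K(x_l,y)|$. This is at most the $V_y$-measure of the interval between $X_{(l)}$ and $x_l$. A fixed point $u$ belongs to at most $n|F_n(u)-u|+1$ of these intervals, and this number has mean at most $2\sqrt n$. Integrating over $u\in I^+$ yields the other term. ∎

**Lemma 4.** *Let $\epsilon>0$, and let functionals $R_n$ and functions $w_n\ge0$ be uniformly bounded. Suppose that*
$$|R_n(f)-R_n(f')|\le\int w_n|f-f'|\,d\lambda_2$$
*for all $\mathbb I$-valued grid functions $f,f'$ within uniform distance $\epsilon$ of $K_N$. Then*
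$$\sqrt n\,\mathbb E\big|R_n(\hat K_n)-\mathbb ER_n(K_n^\circ)\big|\le\int w_n\rho_n\,d\lambda_2+\Big(\|w_n\|\int w_n\,d\lambda_2\Big)^{1/2}+o(1).$$

*Proof.* By (1), Lemma 1, (5) and Hoeffding's inequality, both $\hat K_n$ and $K_n^\circ$ are within $\epsilon$ of $K_N$ outside an event of probability $o(n^{-2})$. Thus
$$\sqrt n\,\mathbb E|R_n(\hat K_n)-R_n(K_n^\circ)|\le\int w_n\rho_n\,d\lambda_2+o(1).$$

Outside another such event, resampling $(x_l,U_l)$ changes $R_n(K_n^\circ)$ by at most $b_l:=\sum_i\omega_{il}\int_{I_i\times\mathbb I}w_n\,d\lambda_2$. We have $b_l\le\|w_n\|/n$ and $\sum_lb_l=\int w_n\,d\lambda_2$. The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes. Therefore $n\operatorname{Var}R_n(K_n^\circ)\le\|w_n\|\int w_n\,d\lambda_2+o(1)$. ∎

Let $|L|$ be obtained from $L$ by changing minus signs into plus signs. For $R_n=T-\langle g_N,\cdot\rangle$, monotonicity of $\varphi'$ shows that Lemma 4 applies with
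$$w_n^\epsilon:=|L|^*\big[\varphi'(L(K_N-K_\Pi)+2\epsilon)-\varphi'(L(K_N-K_\Pi)-2\epsilon)\big].$$
Put $t_n:=\mathbb ET(K_n^\circ)$. By (3) and (5), the condition
$$\lim_{\epsilon\downarrow0}\limsup_n\int w_n^\epsilon(1+\rho_n)\,d\lambda_2=0\tag{6}$$
implies
$$\sqrt n\,(T(\hat C_n)-t_n)=\int\mathbb C_n\,d\gamma_N+o_P(1).\tag{7}$$
Condition (6) always holds if $\varphi'$ is continuous. If $\varphi'$ is Lipschitz, Taylor's formula and (5) also give
$$t_n=T(C_N)+O(N/n)=T(C_N)+o(n^{-1/2}).\tag{8}$$

### 3.2. Regular copulas

**Definition 5.** A copula is *regular* if it is absolutely continuous, with density $c$, is twice continuously differentiable on $(0,1)^2$, and the maps $y\mapsto c(\cdot,y)$ and $y\mapsto\partial_1K(\cdot,y)$ from $(0,1)$ to $L^1(\mathbb I)$ are bounded and continuous.

**Theorem 6.** *Let $C$ be regular, assume (2), and put*
$$h_g(x,y):=\int_0^1g(x,v)\big(\mathbf 1\{y\le v\}-K(x,v)\big)dv+\int_{[0,x]\times\mathbb I}g\,\partial_1K\,d\lambda_2+\int_{\mathbb I\times[0,y]}g\,c\,d\lambda_2.$$
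*Then*
$$\sqrt n\big(T(\hat C_n)-\mathbb ET(\hat C_n)\big)\rightsquigarrow\mathcal N\big(0,\operatorname{Var}h_g(X,Y)\big).$$
*The variance is positive if $c>0$ and $T(C)>T(\Pi)$. If $\varphi'$ is Lipschitz, one may center at $T(C_N)$.*

*Proof.* The sequence $(\rho_n)$ is uniformly integrable. Indeed, by Lemma 3, the part with $y\notin[\delta,1-\delta]$ has integral $\lesssim\delta$. For $y$ in a compact subset of $(0,1)$, the functions $c(\cdot,y)$ and $|\partial_1K(\cdot,y)|$ form a compact subset of $L^1$. The mixtures and local averages in Lemma 3 preserve their uniform integrability.

Given $\delta>0$, choose a smooth $\tilde g$ with compact support in $(0,1)^2$ such that $\|\tilde g\|\le\|g\|$ and $\int|g-\tilde g|\,d\lambda_2<\delta$. Apply Lemma 4 to $R_n=T-\langle\tilde g,\cdot\rangle$, with $w_n=w_n^\epsilon+|g_N-\tilde g|$. By (2) and $K_N\to K$, we have $\limsup_n\int w_n\,d\lambda_2<2\delta$ for small $\epsilon$. Uniform integrability and (5) therefore show that
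$$\limsup_n\sqrt n\,\mathbb E\big|T(\hat C_n)-t_n-\langle\tilde g,\hat K_n-K_N\rangle\big|$$
tends to zero with $\delta$.

The function $\sqrt n(\hat C_n-C_N)$ is the bilinear interpolation of $\mathbb C_n$. By Lemma 1, it equals $\mathbb D_n^C+o_P(1)$ uniformly on the support of $\tilde g$. Integrating by parts in $x$ in each of the following two steps gives
$$\sqrt n\,\langle\tilde g,\hat K_n-K_N\rangle=-\int\partial_1\tilde g\;\mathbb D_n^C\,d\lambda_2+o_P(1)=\mathbb H_nh_{\tilde g}+o_P(1).$$
The remainders also vanish in $L^1$, by Lemma 1(1). Since $|\partial_1K|+c$ is integrable, $\operatorname{Var}(h_g-h_{\tilde g})(X,Y)\to0$ as $\delta\to0$. Hence
$$\mathbb E\big|\sqrt n(T(\hat C_n)-t_n)-\mathbb H_nh_g\big|\to0.$$
In particular, $t_n=\mathbb ET(\hat C_n)+o(n^{-1/2})$. The central limit theorem, Lemma 2 and (8) give the three assertions. ∎

**Example 7.** Consider a non-degenerate Gaussian, Frank, Gumbel or positive-parameter Clayton copula other than $\Pi$. Its density is positive. Each $K(\cdot,y)$ is strictly monotone, with boundary values continuous in $y\in(0,1)$. Scheffé's lemma gives regularity. Strict monotonicity makes every level set of $L(K-K_\Pi)$ null, so (2) holds for every convex $\varphi$. Thus the estimators of $\zeta_1$ and of all the dependence measures $\Lambda_\varphi$ are asymptotically normal in these families.

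### 3.3. Independence

Under independence, either (2) fails or the variance above is zero. Let $\mathbb B,\mathbb B'$ be independent Brownian bridges. For $L=L_1,L_2,L_3$, respectively, let $\Psi(b,b')$ be
$$\int|b|^pd\lambda,\qquad\int|b-b'|^pd\lambda,\qquad\Big|\int b\,d\lambda\Big|^p.$$

**Theorem 8.** *Let $C=\Pi$ and $\varphi(t)=|t|^p$ with $p\ge1$. There are constants $v_n\to\mathbb E\Psi(\mathbb B,\mathbb B')$ such that*
$$\sqrt N\Big((n/N)^{p/2}T(\hat C_n)-v_n\Big)\rightsquigarrow\mathcal N\Big(0,\operatorname{Var}\mathbb E\big[\Psi(\mathbb B,\mathbb B')+\Psi(\mathbb B',\mathbb B)\mid\mathbb B\big]\Big).$$

*Proof.* The $Y_{[l]}$ are independent and uniform. In column $i$, select $m=\lfloor n/N\rfloor-1$ indices with $\omega_{il}=N/n$. Let $\mathbb B_i$ be their empirical process, interpolated linearly between the nodes $j/N$. The $\mathbb B_i$ are independent and identically distributed, converge weakly to $\mathbb B$, and have norms with bounded moments of every order.

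Up to $O(1/m)$, the value $\hat K_n[i,j]$ is the empirical distribution function of this block at $G_n^-(j/N)$. Applying Lemma 1(2) to all blocks gives, uniformly in $i$ and $x\in I_i$,
$$\sqrt m\,(\hat K_n-K_\Pi)(x,\cdot)=\mathbb B_i+d+O_P(\varepsilon_n).$$
Here $d$ interpolates $\sqrt m(G_n^--\mathrm{id})$, so $\|d\|=O_P(N^{-1/2})$. Consequently
$$m^{p/2}T(\hat C_n)=N^{-2}\sum_{i,i'}\Psi(\mathbb B_i+d,\mathbb B_{i'}+d)+o_P(N^{-1/2}).$$

For $L_2$, the function $d$ cancels. For $L_1$, on $\{\|d\|\le\delta\}$, convexity bounds the effect of deleting $d$ by
$$\|d\|\int_0^1\max_\pm\Big|\frac1N\sum_i\varphi'(\mathbb B_i(y)\pm\delta)\Big|\,dy.$$
The integral converges in probability to $\int\max_\pm|\mathbb E\varphi'(\mathbb B(y)\pm\delta)|\,dy$, which tends to zero with $\delta$ by symmetry. Deleting $d$ therefore costs $o_P(N^{-1/2})$. For $L_3$, apply the same argument to $\int\mathbb B_i\,d\lambda$.

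What remains is a $V$-statistic of the $\mathbb B_i$. Put $v_n=\mathbb E\Psi(\mathbb B_1,\mathbb B_2)$. The diagonal and the degenerate part of its Hoeffding decomposition are $O_P(1/N)$. Lyapunov's theorem applies to the linear part, whose variance converges by weak convergence and the moment bounds. Finally, $m=(n/N)(1+o(N^{-1/2}))$. ∎

The first two moments of $\int|\mathbb B|\,d\lambda$ are $\sqrt{\pi/32}$ and $7/60$ [20]. Under independence, we thus obtain
$$\sqrt n\,\zeta_1(\hat C_n)-3v_n\sqrt N\rightsquigarrow\mathcal N\big(0,\tfrac{21}{20}-\tfrac{9\pi}{32}\big),\qquad v_n\to\sqrt{\pi/32}.$$

## 4. Where Normality Breaks Down

### 4.1. Marshall–Olkin and Fréchet copulas

The empirical copula process can have non-Gaussian limits at points where $C$ is not differentiable [4]. Such points matter here if $\gamma_N$ gives them mass. For $\alpha,\beta,\theta\in(0,1)$, consider
$$M_{\alpha,\beta}(x,y)=\min(x^{1-\alpha}y,\;xy^{1-\beta}),\qquad C^\theta(x,y)=(1-\theta)xy+\theta\min(x,y).$$

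**Theorem 9.** *Let $L\in\{L_1,L_2\}$, and let $\varphi$ be strictly convex and continuously differentiable.*

1. *For $C=M_{\alpha,\beta}$, the estimator $T(\hat C_n)$ is asymptotically normal if and only if $\alpha\ne\beta$.*
2. *For $C=C^\theta$, neither $T(\hat C_n)$ nor $\zeta_1(\hat C_n)$ is asymptotically normal.*

*In the negative cases, normality fails along every subsequence. In particular, the conjecture of [1] is false for every $s\in(0,\frac12)$.*

*Proof.* (i) *Linearization.* These copulas are concave in $x$, so $K(\cdot,y)$ is non-increasing and Section 3.1 applies. This gives (7) when $\varphi'$ is continuous.

For $\zeta_1$ and $C^\theta$, we check (6) directly. The function $w_n^\epsilon$ is supported on $\{|K_N-K_\Pi|\le2\epsilon\}$. Off the diagonal squares, $K_N-K_\Pi$ equals $-\theta y$ or $\theta(1-y)$, so this part contributes $O(\epsilon)$ by Lemma 3. In each diagonal square, the support has relative area $O(\epsilon)$. There $\rho_n$ is non-negative and affine, hence at most twice its average. This proves (6).

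In all cases, $g_N(x,y)$ is a non-decreasing function of $K_N(x,y)$ for fixed $y$. Therefore
$$\gamma_{ij}\ge0,\qquad\sum_i\gamma_{ij}\lesssim1/N.\tag{9}$$

Write $C=\min(A,B)$, where $C=A$ below and $C=B$ above the curve $\Gamma$ carrying the singular component. This curve is $y=x^{\alpha/\beta}$ or $y=x$, respectively. On $\Gamma$, define $\mathbb D_n^C:=(\mathbb D_n^A+\mathbb D_n^B)/2$.

By (9), the rows with $v<\delta$ contribute at most a constant times $\delta(\|\mathbb C_n\|+\|\mathbb H_n\|)$ to the integrals of $\mathbb C_n$ and $\mathbb D_n^C$. On $\{v\ge\delta/2\}$, the derivatives of $C$ are uniformly continuous on each side of $\Gamma$. Uniformly over $v\ge\delta$, formula (4) thus gives
$$\mathbb C_n=\begin{cases}\mathbb D_n^C+o_P(1)&\text{at distance more than }n^{-1/2}\log n\text{ from }\Gamma,\\[2pt]\min(\mathbb D_n^A,\mathbb D_n^B)+o_P(1)&\text{on }\Gamma.\end{cases}\tag{10}$$
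Put $Z_n:=\sqrt n(T(\hat C_n)-t_n)$ and $S_n:=\int\mathbb D_n^C\,d\gamma_N=\mathbb H_nh_n$. By (9), the $h_n$ are uniformly bounded.

(ii) *The case $\alpha\ne\beta$.* Van der Corput's estimate states that if $|f''|$ is of order $1/N$ throughout an interval of length at most $N$, then the sum of $\exp(2\pi\sqrt{-1}f(i))$ over its integers is $O(\sqrt N)$. Apply it to $f(t)=kN(t/N)^{\alpha/\beta}$ on $[\delta'N,N]$, for each integer $k\ne0$ and fixed $\delta'>0$. By Weyl's criterion, the numbers $N(i/N)^{\alpha/\beta}$ in this range become equidistributed modulo one.

Since $Nn^{-1/2}\log n\to0$, only $o(N)$ grid points with $v\ge\delta$ lie within $n^{-1/2}\log n$ of $\Gamma$. Their total $\gamma_N$-mass is $o(1)$. Hence $Z_n=S_n+o_P(1)$. Moreover $\lambda_2\ll\mu_C$, and $T(C)>T(\Pi)$ by Jensen's inequality. Lemma 2 and Lindeberg's theorem give normality.

(iii) *The diagonal cases.* Now (10) covers every grid point with $v\ge\delta$ for large $n$. On the diagonal,
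$$(\mathbb D_n^A-\mathbb D_n^B)(t,t)=\kappa(t)(\mathbb F_n-\mathbb G_n)(t),$$
where $\kappa(t)=\alpha t^{1-\alpha}$ or $\kappa(t)=\theta$ is the jump of $K(\cdot,t)$ at $t$. Thus
$$Z_n=S_n-\frac12\sum_i\gamma_{ii}\,\kappa(\tfrac iN)\big|(\mathbb F_n-\mathbb G_n)(\tfrac iN)\big|+o_P(1).\tag{11}$$
Let $S_n'$ be the subtracted term with the absolute values removed.

For $i/N\in[\frac14,\frac34]$, we have $\gamma_{ii}\gtrsim1/N$. Indeed, the difference between columns $i$ and $i+1$ of $K_N$ is at least $\kappa(i/N)e_i$, and $\varphi'$ is continuous and strictly increasing. For $\zeta_1$, use instead that $K_N-K_\Pi$ has opposite signs in these columns when $|y-i/N|<1/(10N)$ and $N$ is large. The covariance function of $\mathbb F_n-\mathbb G_n$ is $2(\min(t,t')-C(t,t'))$, which is positive on $(0,1)^2$. It follows that $\liminf\operatorname{Var}S_n'>0$.

Every subsequence has a further subsequence along which $(Z_n,S_n,S_n')\rightsquigarrow(Z,S,S')$. Here $(S,S')$ is Gaussian, $\operatorname{Var}S'>0$, and $Z\le S-|S'|$.

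Suppose that $Z$ is normal or constant. Stochastically ordered normal laws have equal variances, so $S$, $S+S'$ and $S-S'$ all have the variance of $Z$. The parallelogram identity gives $\operatorname{Var}S'=0$, a contradiction. By the convergence of types theorem, no other normalization yields a normal limit. ∎

**Example 10.** For $\xi$ and $C^\theta$, the limit is explicit. Here $\gamma_{ij}=12\theta\int e_ie_j\,d\lambda$, which equals $8\theta/N$ for $i=j$, equals $2\theta/N$ for $|i-j|=1$, and vanishes otherwise. Therefore
$$S_n=6\theta\int_0^1(\mathbb D_n^A+\mathbb D_n^B)(t,t)\,dt+o_P(1)=\mathbb H_nh+o_P(1),$$
where
$$h(x,y)=-6\theta\big[|x-y|+(1-\theta)\big(x(1-x)+y(1-y)\big)\big].$$
By symmetry, $\mathbb H_nh$ is uncorrelated with $\mathbb F_n-\mathbb G_n$. Equations (8) and (11) give
$$\sqrt n\big(\xi(\hat C_n)-\xi(C_N)\big)\rightsquigarrow S-4\theta^2\sqrt{2(1-\theta)}\int_0^1|\mathbb B(t)|\,dt,$$
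with $S\sim\mathcal N(0,\operatorname{Var}h(X,Y))$ independent of $\mathbb B$.

### 4.2. The best-possible Hölder exponent

Singular components are not the only obstruction.

**Theorem 11.** *Put $a_*=2s/(1+2s)$.*

1. *Suppose that $C$ has a positive density and that $\partial_1C,\partial_2C$ are Hölder continuous on $\mathbb I^2$ with exponent $a>a_*$. If $\varphi'$ is Lipschitz and $T(C)>T(\Pi)$, then*
$$\sqrt n\big(T(\hat C_n)-T(C_N)\big)/\sigma_n\rightsquigarrow\mathcal N(0,1)$$
*for constants $\sigma_n$ bounded away from zero.*
2. *There is a copula $C\ne\Pi$ whose density takes values in $[\frac12,\frac32]$, whose density and first partial derivatives are $a_*$-Hölder continuous, and for which $\xi(\hat C_n)$ is not asymptotically normal.*

*Proof.* Since $a_*<\frac12$, it suffices to consider exponents $a\in[a_*,\frac12)$. Then $N^{1-a}\le n^{a/2}$, and the ratio of these quantities tends to zero if $a>a_*$.

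Lemma 1 gives $\mathbb C_n=\mathbb D_n^C+O_P(n^{-a/2})$ uniformly. It also shows that the increments of $\mathbb C_n$ over distance $1/N$ are $O_P(N^{-a})$. By (1),
$$\sqrt n\,\|\hat K_n-K_N\|^2=O_P(N^{2-2a}n^{-1/2})=o_P(1).$$
Taylor's formula and (3) therefore yield
$$\sqrt n\big(T(\hat C_n)-T(C_N)\big)=\int\mathbb D_n^C\,d\gamma_N+\int(\mathbb C_n-\mathbb D_n^C)\,d\gamma_N+o_P(1).\tag{12}$$
Adjacent columns of $g_N$ differ by $O(N^{-a})$, so $\sum|\gamma_{ij}|\lesssim N^{1-a}$.

(i) If $a>a_*$, the second integral is $o_P(1)$. The first equals $\mathbb H_nh_n$ with $\|h_n\|\lesssim N^{1-a}=o(\sqrt n)$. Lemma 2 and Lindeberg's theorem prove the first assertion.

(ii) Let $a=a_*$. For sample sizes $n_1<n_2<\cdots$, put $N_k=\lfloor n_k^s\rfloor$, and let $M_k$ be an odd multiple of $N_k$ closest to $\sqrt{n_k}$. Define
$$f(x):=\sum_k\big(N_k^{-a}\sin(\pi N_kx)+M_k^{-a}\sin(\pi M_kx)\big).$$
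Since $\lfloor n^s\rfloor$ takes every positive integer value, we can choose the $n_k$ successively so that:

- $N_1$ is even, $M_k\ge3N_k$, and $2M_k$ divides $N_{k+1}$;
- all coefficients sum to at most $\frac12$, and those with index greater than $k$ sum to at most $1/n_k$;
- the sum of the terms with index less than $k$ has Lipschitz constant at most $N_k^a$.

This lacunary series is $a$-Hölder continuous and has integral zero. With $\Phi(x)=\int_0^xf\,d\lambda$ and $\psi(y)=y(1-y)$, put
$$C(x,y):=xy+\Phi(x)\psi(y).$$
Its density is $1+f(x)(1-2y)$, so $C$ is a copula with the stated regularity. We examine (12) along $n=n_k$, writing $M=M_k$.

Let $f_i$ be the average of $f$ over $I_i$, and put $d_i=f_i-f_{i+1}$. The terms of index at least $k$ vanish at every point $i/N$. Those of index greater than $k$ have zero average on each column, while the $k$-th has average $\frac2\pi(-1)^{i-1}(N^{-a}+NM^{-1-a})$. Thus, uniformly in $i$,
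$$d_i=\tfrac4\pi(-1)^{i-1}N^{-a}(1+o(1)),\qquad f(\tfrac iN)=\tfrac12(f_i+f_{i+1})+O(N^{a-1}).\tag{13}$$
For $\xi$, we have $g_N=12(K_N-K_\Pi)$. Hence $\gamma_{ij}=d_ip_j$, where $p_j\ge0$, $\sum_jp_j\le2$ and $\sum_jp_j\psi(j/N)\to12\int\psi^2d\lambda=\frac25$.

The first integral in (12) is $\mathbb H_nh_n$, with
$$h_n(x,y)=\sum_{i,j}d_ip_j\Big[\mathbf 1_{x\le i/N}\big(\mathbf 1_{y\le j/N}-\tfrac jN-f(\tfrac iN)\psi(\tfrac jN)\big)-\mathbf 1_{y\le j/N}\big(\tfrac iN+\Phi(\tfrac iN)\psi'(\tfrac jN)\big)\Big].$$
These functions are uniformly bounded. Indeed, the partial sums of $d_i$, $d_i\,i/N$ and $d_i\Phi(i/N)$ are bounded by summation by parts. Those of $d_if(i/N)$ are bounded because (13) gives $d_if(i/N)=\frac12(f_i^2-f_{i+1}^2)+O(1/N)$.

For the second integral, put $\delta_i=F_n^-(i/N)-i/N$. By Lemma 1(3),
$$(\mathbb C_n-\mathbb D_n^C)(\tfrac iN,v)=\sqrt n\,\psi(v)\int_0^{\delta_i}\big(f(\tfrac iN+t)-f(\tfrac iN)\big)dt+O_P(\varepsilon_n).$$
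The error term contributes $O_P(N^{1-a}\varepsilon_n)=o_P(1)$ to (12). All frequencies other than $M$ together contribute $O_P(N^{2-2a}n^{-1/2})=o_P(1)$. The frequency $M$ contributes
$$(-1)^i\psi(v)\frac{\sqrt n}{\pi M^{1+a}}\big(1-\cos(\pi M\delta_i)\big)$$
to the preceding expression. Since $M/\sqrt n\to1$ and $N^{1-a}M^{-a}\to1$, we conclude from (13) that
$$\sqrt n\big(\xi(\hat C_n)-\xi(C_N)\big)=\mathbb H_nh_n-\frac8{5\pi^2}\int_0^1\big(1-\cos(\pi\mathbb F_n(t))\big)dt+o_P(1).$$

Along a further subsequence, $(\mathbb H_nh_n,\mathbb F_n)$ converges to a centered Gaussian pair $(S,\mathbb B)$. The limit above is then $S-W$, where $W$ is a bounded, non-constant, even functional of $\mathbb B$. By symmetry $\operatorname{Cov}(S,W)=0$, so $\operatorname{Var}(S-W)>\operatorname{Var}S$. But two normal variables with bounded difference have equal variances, as their tails show. Thus $S-W$ is neither normal nor constant, and convergence of types finishes the proof. ∎

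## 5. Mean and Quantile Regression

We turn to the estimator at a fixed point. Write $\hat r_n$ and $\hat Q_n^\tau$ for the regression functions of $\hat C_n$. For related results on Bernstein estimators, see [10].

**Theorem 12.** *Fix $x\in(0,1)$ and $a\in(\frac12,1]$. Suppose that*
$$|K(u,v)-K(u',v')|\lesssim|u-u'|^a+|v-v'|$$
*for $u,u'$ near $x$ and all $v,v'$. Then, in the space of continuous functions on $\mathbb I$,*
$$\sqrt{n/N}\,\big(\hat K_n(x,\cdot)-K_N(x,\cdot)\big)\rightsquigarrow\mathbb B(K(x,\cdot)).$$
*If also $s>1/(1+2a)$, then*
$$\sqrt{n/N}\,(\hat r_n(x)-r_C(x))\rightsquigarrow\mathcal N\big(0,\operatorname{Var}(Y\mid X=x)\big).$$
*In that case, if $\tau\in(0,1)$ and $K(x,\cdot)$ has derivative $b>0$ at $Q_C^\tau(x)$, then*
$$\sqrt{n/N}\,(\hat Q_n^\tau(x)-Q_C^\tau(x))\rightsquigarrow\mathcal N\big(0,\tau(1-\tau)/b^2\big).$$

*Proof.* Let $(u',u]$ be the column containing $x$, and put $\bar K(v)=N\int_{u'}^uK(t,v)\,dt$. Uniformly in $v$,
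$$\int_{F_n^-(u')}^{F_n^-(u)}K(t,G_n^-(v))\,dt=\frac{\bar K(v)}N+\bar K(v)\big(F_n^-(u)-u-F_n^-(u')+u'\big)+O_P(n^{-1/2}N^{-a}).$$
Insert this into (4) and (1). Since $\sqrt N(N^{-a}+\varepsilon_n)\to0$, uniformly over the nodes $v$,
$$\sqrt{n/N}\,(\hat K_n-K_N)(x,v)=\sqrt{N/n}\sum_{k\le n:\,X_k\in(u',u]}\big(\mathbf 1\{Y_k\le v\}-\bar K(v)\big)+o_P(1).$$
The sum has $(n/N)(1+o_P(1))$ terms. Given their indices, the responses are independent with distribution function $\bar K$, which converges uniformly to $K(x,\cdot)$. Donsker's theorem gives the first assertion, and interpolation does not affect the continuous limit.

Finally, $\|K_N(x,\cdot)-K(x,\cdot)\|=O(N^{-a})$ is negligible when $s>1/(1+2a)$. Integration and the delta method for quantiles [23, Lemma 21.3] give the remaining assertions. ∎

Our last result makes no assumption on $C$. It includes the resolution $\lfloor\sqrt n\rfloor$, whose order is the one used in the package `qad` [11]. The proof adapts the idea of maximal inequalities for displaced averages [3, 16] to random displacements.

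**Theorem 13.** *For a non-decreasing sequence of resolutions $N=N(n)\to\infty$, the following are equivalent.*

1. *$N(n)=O(\sqrt n)$.*
2. *For every copula, almost surely, $\hat K_n(x,\cdot)\to K(x,\cdot)$ weakly for almost every $x$.*
3. *For every copula, almost surely, $\hat r_n\to r_C$ almost everywhere.*

*If they fail, then for all copulas outside a meager set in the uniform metric, almost surely, $\limsup_n\hat r_n(x)=1$ for almost every $x$.*

*Proof.* The second statement implies the third. Let $X_0$ be uniform and independent of the sample. For $x\in I_i$, the estimated conditional law is a mixture, with weights $\omega_{il}$, of laws supported within $\Delta_n+1/N$ of $Y_{[l]}$.

(i) Suppose that $N\le b\sqrt n$. By the method of moments, it suffices to show for each $k\in\mathbb N$ that $\sum_l\omega_{il}Y_{[l]}^k\to f(x):=\mathbb E(Y^k\mid X=x)$, almost surely for almost every $x$.

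For $x\in I_i$, let $W_n(x)$ be the open interval between the order statistics of ranks $\lceil n(i-1)/N\rceil$ and $\lfloor ni/N\rfloor+1$, where $X_{(0)}=0$ and $X_{(n+1)}=1$. Its endpoints lie within $\Delta_n$ of those of $I_i$. Given the endpoints, the observations inside form a sample from $C$ conditioned on $X\in W_n(x)$. There are at least $n/N-2$ of them, each of weight $N/n$.

By Hoeffding's inequality and Borel–Cantelli, the weighted sum differs from the average of $f$ over $W_n(x)$ by $o(1)$, almost surely and uniformly in $x$. The binomial Chernoff bound likewise gives $\lambda(W_n(x))\ge1/(2N)$ for all $x$ and all large $n$.

Let $h\ge0$ be integrable and $t>0$. The union of the open intervals on which $h$ has average greater than $t$ has components $O_j$ with $\sum_j\lambda(O_j)\le2\int h\,d\lambda/t$. Suppose that $W_n(x)$ is such an interval and has length at least $1/(2N)$. Then, for some $j$,
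$$n\ge l_j:=\big\lceil(2b\lambda(O_j))^{-2}\big\rceil,\qquad\operatorname{dist}(x,O_j)\le\sup_{m\ge l_j}\Delta_m.$$
The sequence $(\Delta_m)$ is a reverse submartingale. Doob's $L^2$ inequality gives $\mathbb E\sup_{m\ge l_j}\Delta_m\lesssim l_j^{-1/2}\lesssim\lambda(O_j)$. Summing over $j$,
$$\mathbb P\Big(\limsup_n\frac1{\lambda(W_n(X_0))}\int_{W_n(X_0)}h\,d\lambda>t\Big)\lesssim\frac1t\int h\,d\lambda.$$
The averages converge for continuous functions $f_0$. Taking $h=|f-f_0|$ and letting $f_0\to f$ in $L^1$ proves the second statement.

(ii) Suppose that $N(m)/\sqrt m\to\infty$ along a sequence of integers $m$. For $k\ge3$, let $\mathcal O_k$ consist of the copulas for which
$$\mathbb P\big(\hat r_n(X_0)>1-2/k\text{ for some }n\ge k\big)>1-1/k.$$
The law of the ranks of a finite sample depends continuously on the copula, so $\mathcal O_k$ is open. We show that it is dense.

Take a checkerboard copula $A$ of resolution $q$ with positive density. Let $\nu$ be uniform on $(1-\frac1k,1)$, and choose $\eta>0$ such that $k\eta$ is smaller than the minimum of that density. For a multiple $M$ of $q$, define
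$$K_C(x,\cdot):=\begin{cases}\nu,&Mx\bmod1<\eta,\\(K_A(x,\cdot)-\eta\nu)/(1-\eta),&\text{otherwise}.\end{cases}$$
This is the kernel of a copula that agrees with $A$ on the $q$-grid. Hence $\|C-A\|\le2/q$.

Choose $\ell$ with $(1-\eta)^\ell<1/k$, and consider the times $n=jm$, $1\le j\le\ell$. Since $n/N(n)=o(\sqrt m)$, all covariates with positive weight at $X_0$ lie within $o_P(m^{-1/2})$ of $F_n^-(X_0)$.

For fixed $x\in(0,1)$, the vector $\sqrt m(F_{jm}^-(x)-x)_{j\le\ell}$ has a Gaussian limit with the non-singular covariance matrix $x(1-x)/\max(j,j')$. If $M/\sqrt m\to t$, the modulus of each non-trivial Fourier coefficient of $(MF_{jm}^-(x))_j$ modulo one therefore has a limit that vanishes as $t\to\infty$.

Integrate over $x$, and let $M/\sqrt m$ tend to infinity sufficiently slowly. Then $(MF_{jm}^-(X_0))_j$ modulo one becomes uniform on $\mathbb I^\ell$, and the weighted covariates lie within $o_P(1/M)$ of $F_{jm}^-(X_0)$. With probability at least $1-(1-\eta)^\ell-o(1)$, all weighted responses at one of these times exceed $1-1/k$. Thus $C\in\mathcal O_k$ for large $m$.

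Positive checkerboards of arbitrarily large resolution are dense, so $\mathcal O_k$ is dense. By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. Its members satisfy $\limsup_n\hat r_n(X_0)=1$ almost surely. Since $\int r_C\,d\lambda=\frac12$, the third statement fails. ∎

## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* Kiefer's inequality [13] states that $\mathbb P(\|\mathbb H_n\|>t)\lesssim e^{-t^2}$. We have $\sqrt n\Delta_n\le\|\mathbb H_n\|$ and
$$|E_n(u,v)-H_n(F_n^-(u),G_n^-(v))|\le2/n.\tag{14}$$
Since copulas are Lipschitz, $\|\mathbb C_n\|\le3\|\mathbb H_n\|+2/\sqrt n$. This proves the first assertion.

An increment of $\mathbb H_m$ over distance $O(\delta)$ has variance $O(\delta)$, because the margins are uniform. Since $m\delta\ge\log n$, Bernstein's inequality and a union bound prove the second assertion on the grid of mesh $1/n$. Monotonicity of $H_m$ and Lipschitz continuity of $C$ extend it to all points.

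For the third assertion, apply the second with $\delta=n^{-1/2}\log n$ to (14) and to the inequalities $|F_n(F_n^-(u))-u|\le1/n$ and $|G_n(G_n^-(v))-v|\le1/n$. ∎

*Proof of Lemma 2.* If the variances tend to zero along a subsequence, then $h_n-\mathbb Eh_n(X,Y)\to0$ in $\lambda_2$-measure along it. Consequently
$$J(x,y)-J(x',y)-J(x,y')+J(x',y')=0$$
almost everywhere, so $g$ is almost everywhere a function of $y$ alone. Since $\int K(x,y)\,dx=y$, we obtain $\langle g,K-K_\Pi\rangle=0$. The subgradient inequality now gives $T(\Pi)\ge T(C)$, a contradiction.

Finally, $\int\mathbb D_n^C\,d\gamma_N=\mathbb H_nh_n$, where $h_n(x,y)$ is $\gamma_N([x,1]\times[y,1])$ plus a function of $x$ and a function of $y$. By telescoping,
$$\gamma_N([x,1]\times[y,1])=\int_y^1\big(g_N(x,v)-g_N(1,v)\big)dv+O(1/N).$$
Under (2), $g_N\to g$ in $L^1$, so $h_n$ has the required form. ∎
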